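# CRITICAL MOMENTS OF THE QUADRATIC PART IN EMPIRICAL EDGEWORTH EXPANSIONS FOR FINITE POPULATION STATISTICS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider symmetric statistics of simple random samples whose linear part is non-lattice and has a bounded moment of order $s>3$, and whose third differences are small. For $1<t\le2$, we determine all sample and population sizes for which a bounded $t$-th moment of the quadratic kernel guarantees the one-term Edgeworth expansion, and all for which it guarantees the jackknife empirical expansion. For a fixed sampling fraction, the condition is $t>3/2$. If the statistic is standardized by its linear part, the critical exponent for the true expansion is $8/5$, against $5/3$ for independent observations. When almost the whole population is sampled, the empirical expansion can fail although the true one holds. Clipping the jackknife values removes this failure.

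## 1. INTRODUCTION

Let $(X_1,\dots,X_N)$ be a uniformly random ordering of a population $\mathcal X$ of $N$ units, and let $T=\varphi(X_1,\dots,X_n)$, where $\varphi$ is a real function on the $n$-subsets of $\mathcal X$. Put
$$p=n/N,\qquad q=1-p,\qquad \tau^2=Npq,\qquad n_*=\min\{n,N-n\},$$
so that $n_*/2\le\tau^2\le n_*$. Hoeffding's decomposition (see [8]) reads
$$T-\mathbf ET=L+Q+R,\qquad L=\sum_{i\le n}g_1(X_i),\qquad Q=\sum_{i<j\le n}g_2(X_i,X_j).$$
Here $\sum_xg_1(x)=0$, $\sum_{y\ne x}g_2(x,y)=0$, and $R$ collects the parts of order three and higher. We suppose that $g_1\not\equiv0$, and choose location and scale so that
$$\mathbf ET=0,\qquad \tau^2\mathbf Eg_1^2(X_1)=1.$$
With $\xi=\tau g_1$ and $h=\tau^3g_2$, write
$$\alpha=\mathbf E\xi^3(X_1),\qquad \kappa=\mathbf Eh(X_1,X_2)\xi(X_1)\xi(X_2),$$
$$\beta_s=\mathbf E|\xi(X_1)|^s,\qquad \gamma_t=\mathbf E|h(X_1,X_2)|^t .$$
Standardizing $T$ by its variance $\sigma_T^2$ or by its linear part gives, respectively,
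$$F(x)=\mathbf P\{T\le x\sigma_T\},\qquad F_0(x)=\mathbf P\{T\le x\}.$$
The one-term Edgeworth expansion of Bloznelis and Götze [7], [8] is
$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3\kappa}{6\tau}\,\Phi'''(x).\tag{1.1}$$

Following Putter and van Zwet [18], Bloznelis [6] estimated $\alpha$ and $\kappa$ by the jackknife. Let $T_{(i)}$ be the value of $\varphi$ on $X_1,\dots,X_{n+1}$ with $X_i$ deleted, and $T_{(i,j)}$ its value on $X_1,\dots,X_{n+2}$ with $X_i,X_j$ deleted. Let $\overline T$ and $\tilde T$ be the means of these two families, and $\overline T_{(i)}$ the mean of $T_{(i,j)}$ over $j\ne i$. Set
$$V_i=\overline T-T_{(i)},\qquad \tilde V_i=\tilde T-\overline T_{(i)},\qquad W_{ij}=T_{(i,j)}-\tilde T+\tilde V_i+\tilde V_j,$$
$$\hat\sigma_J^2=\sum_{i\le n+1}V_i^2,\qquad (\hat\xi_i,\ \tilde\xi_i,\ \hat h_{ij})=\frac{\sqrt n}{\hat\sigma_J}\,(V_i,\ \tilde V_i,\ \tau^2W_{ij}).$$
The estimators of [6] can be written as
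$$\hat\alpha=\frac1n\sum_{i\le n+1}\hat\xi_i^3,\qquad \hat\kappa=\frac2{n^2}\sum_{i<j\le n+2}\hat h_{ij}\tilde\xi_i\tilde\xi_j.\tag{1.2}$$
We set them to zero if $\hat\sigma_J=0$. Substituting them into (1.1) gives the empirical expansion $\hat G$. We also use the clipped versions $\check\alpha,\check\kappa,\check G$, obtained by replacing $\hat\xi_i,\tilde\xi_i$ in (1.2) by the nearest points of $[-\tau^{2/3},\tau^{2/3}]$.

Smoothness is measured by differences. Let $D^jT$ be $T$ minus its value with $X_j$ replaced by $X_{n+j}$, and put
$$\mathbb D_j=D^1\cdots D^j,\qquad \delta_j=n_*^{2j-2}\,\mathbf E(\mathbb D_jT)^2.$$
It is proved in [6] that $\sup|F-\hat G|=o_P(\tau^{-1})$. Besides conditions on $L$, that theorem requires
$$\gamma_t=O(1)\ \text{ for some } t>2,\qquad \delta_2=o(n^{-1/3}),\qquad \delta_3=o(\tau^{-1}).$$

For a fixed sampling fraction, the first two requirements are far apart. Since $\delta_2$ behaves like $\gamma_2/n$, the second allows $\gamma_2=o(n^{2/3})$, while the first keeps $\gamma_2$ bounded. But a finite population has fewer than $N^2$ pairs, so
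$$\gamma_2\le N^{4/t-2}\gamma_t^{2/t},\qquad 1<t\le2,\tag{1.3}$$
and the exponent here equals $2/3$ exactly when $t=3/2$. This suggests the question answered below. How many moments of the quadratic kernel do the true and the empirical expansions need, and how does the answer depend on the sampling fraction?

For *independent observations*, the critical exponent for $U$-statistics standardized by their linear part is $5/3$. It suffices for the Berry–Esseen bound (Koroljuk and Borovskich [17], Friedrich [12]) and cannot be lowered (Bentkus, Götze, and Zitikis [3]). For a fixed kernel, Jing and Wang [15] obtained the one-term expansion under the same moment. Jing, Liu, Wang, and Zhou [14] recently reached $5/3$ in the Berry–Esseen bound for Studentized $U$-statistics.

For *sampling without replacement*, expansions are given in [16], [7], [8], [9], and [6]. We know of no general result with $t<2$, and of none in which the required moment depends on the sampling fraction.

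Section 2 states the results and Section 3 proves them. Two estimates of characteristic functions are deferred to Section 4.

## 2. RESULTS

We consider a sequence of populations and statistics with $\tau\to\infty$, and suppress its index. Call the sequence *regular* if
$$\beta_s=O(1)\quad\text{for some } s>3,\tag{2.1}$$
$$\limsup\ \sup_{a\le|y|\le b}|\mathbf Ee^{iy\xi(X_1)}|<1\quad\text{for all } 0<a<b<\infty,\tag{2.2}$$
$$\delta_3=o(1).\tag{2.3}$$
The supremum norm is denoted by $\|\cdot\|$.

### 2.1. Edgeworth expansions.

**Theorem 2.1.** *Let the sequence be regular, let $\gamma_t=O(1)$ for some $t>3/2$, and let*
$$\delta_2=o\big(\tau^{-1}+(\tau/N)^{2/3}\big).\tag{2.4}$$
*Then*
$$\|F-G\|=o(\tau^{-1}),\qquad \|F-\check G\|=o_P(\tau^{-1}).$$
*If also $\delta_2=o(n^{-1/3})$, then $\|F-\hat G\|=o_P(\tau^{-1})$.*

Condition (2.4) implies $\delta_2=o(\tau^{-2/3})$. The last assumption is therefore automatic when $q$ is bounded away from zero. The hypotheses of [6] give $\delta_2=O(\tau^{-2})$, so Theorem 2.1 weakens both its moment condition on $Q$ and its condition on $\delta_3$.

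For independent observations, the error of an adjusted normal approximation is bounded by the Lyapunov ratio plus the variance of the nonlinear part; see [1] for order two and [5], [14] for any fixed order. The term $\tau^{-1}$ in (2.4) corresponds to those bounds. The second term is specific to finite populations, and it dominates when $n_*\gg N^{4/5}$.

Our main result gives the exact range of validity. Fix a sequence of sizes $(N,n)$ with $\tau\to\infty$. Let $\mathcal R_t$ be the class of regular sequences with these sizes and with $\gamma_t=O(1)$.

**Theorem 2.2.** *Let $1<t\le2$.*

(a) *The relation $\|F-G\|=o(\tau^{-1})$ holds throughout $\mathcal R_t$ if and only if*
$$\frac{n_*}{\min\{N^{3/t-1},\,N^{8/t-4}\}}\to\infty.\tag{2.5}$$
*The same is true of the relation $\|F-\check G\|=o_P(\tau^{-1})$.*

(b) *The relation $\|F-\hat G\|=o_P(\tau^{-1})$ holds throughout $\mathcal R_t$ if and only if (2.5) holds and*
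$$n_*\,n^{-(3-t)/(3t-3)}\to\infty.\tag{2.6}$$

(c) *The relation $\|F_0-G\|=o(\tau^{-1})$ holds throughout $\mathcal R_t$ if and only if $t>5/3$ or $n_*N^{4-8/t}\to\infty$.*

Suppose that $n_*\asymp N^\theta$, where $0<\theta\le1$. An exponent $t\in(1,2]$ is then sufficient exactly when it exceeds the following value.

| Approximation | Critical exponent | At $\theta=1$ |
|---|---|---|
| $F$ by $G$ or $\check G$; $F$ by $\hat G$ if $n\le N/2$ | $t_\theta=\min\{\frac3{1+\theta},\frac8{4+\theta}\}$ | $3/2$ |
| $F$ by $\hat G$ if $n>N/2$ | $\max\{t_\theta,\frac{3+3\theta}{1+3\theta}\}$ | $3/2$ |
| $F_0$ by $G$ | $\min\{\frac53,\frac8{4+\theta}\}$ | $8/5$ |

Thus the classical exponent $5/3$ is the right one for $F_0$ only when $\theta\le4/5$. For $G$ and $\check G$, the value $t=2$ suffices at all sampling fractions. For $\hat G$, it suffices if and only if $n_*/n^{1/3}\to\infty$, so the exponent $1/3$ in [6] reflects a real limitation of the jackknife.

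*Remark 2.1.* Condition (2.3) cannot be relaxed to $\delta_3=O(1)$ in Theorem 2.1, even if $\xi$ is bounded, $\gamma_2=O(1)$, and $\delta_2=O(\tau^{-2})$.

### 2.2. Consistency of the jackknife estimators.

**Lemma 2.1.** *Let the sequence be regular, let $\gamma_t=O(1)$ for some $t\in(3/2,2]$, and let $\delta_2=o(\tau^{-2/3})$. Then $\check\alpha-\alpha$ and $\check\kappa-\kappa$ are $o_P(1)$. If, in addition, either $\delta_2=o(n^{-1/3})$ or (2.6) holds, then $\hat\alpha-\alpha$ and $\hat\kappa-\kappa$ are $o_P(1)$.*

## 3. PROOFS

Positive constants $C,c$ may depend on the bounds in the assumptions and on a fixed number $A\ge1$. Inequalities are asserted for all sufficiently late members of the sequence. We may assume $s\le4$ and $t\le2$. Label the units by $1,\dots,N$ and put
$$\omega=pq,\qquad a_{xy}=g_2(x,y),\quad a_{xx}=0,\qquad \rho^2=\sum_{x<y}a_{xy}^2,\qquad \Delta=\omega^2\rho^2\asymp\gamma_2\tau^{-2}.$$

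**3.1.** Let $U_j$, $j\le n_*$, be the $j$-th part of Hoeffding's decomposition. We use the following facts from [8], which are also listed in Section 3.1 of [6].

Viewed as a statistic of the unsampled units, $T$ has kernels $(-1)^jg_j$. This change leaves $G$ and our assumptions intact. Whenever no jackknife estimator is involved, we may therefore assume $n\le N/2$.

For fixed $i$, the variables $\mathbb D_iU_j$ are uncorrelated and vanish for $j<i$. With falling factorials $[x]_i$ and $\mathbb D_0T=T$,
$$\mathbf EU_j^2=2^{-i}\frac{[n]_i[N-n]_i}{[j]_i[N-j+1]_i}\,\mathbf E(\mathbb D_iU_j)^2,\qquad 0\le i\le j.$$
Hence $\mathbf E(\mathbb D_iU_j)^2\le n_*\mathbf E(\mathbb D_{i+1}U_j)^2$ for $i<j$. Summing over $j$ gives
$$\mathbf E(\mathbb D_iR)^2\le\delta_3n_*^{-1-i},\qquad \mathbf E(\mathbb D_i(Q+R))^2\le\delta_2n_*^{-i},\qquad i=0,1,2.\tag{3.1}$$
The first two variances are
$$\mathbf EL^2=\frac N{N-1},\qquad \mathbf EQ^2=\frac{[n]_2[N-n]_2}{[N]_4}\rho^2=\Delta(1+O(\tau^{-2})).\tag{3.2}$$
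Since $\mathbb D_2Q$ is a signed sum of four values of $g_2$, it follows that
$$c\Delta\le\delta_2\le C(\gamma_2+\delta_3)\tau^{-2}.\tag{3.3}$$

If $Y_1,\dots,Y_k$ is a simple random sample from a centered population, then
$$\mathbf E|Y_1+\dots+Y_k|^r\le2k\,\mathbf E|Y_1|^r,\qquad 1\le r\le2.\tag{3.4}$$
This is the von Bahr–Esseen inequality [2] combined with Hoeffding's comparison with sampling with replacement ([13], Theorem 4). Take $n\le N/2$ and apply it to $\sum_{2\le j\le n}g_2(X_i,X_j)$ given $X_i$, for $i=1$ and $i=n+1$. We obtain
$$\mathbf E|\tau D^1Q|^t\le C\gamma_t\tau^{2-2t}.\tag{3.5}$$

Finally, (2.1) and (2.2) imply
$$\mathbf E\big(1-\cos(y\xi(X_1)+z)\big)\ge c(y^2+z^2),\qquad |y|\le A,\quad |z|\le\pi.\tag{3.6}$$
Near the origin this follows from Taylor's formula, and for $y$ bounded away from zero it follows from (2.2). In the remaining region the left side is at least $1-\cos z-|y|$.

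**3.2.** The next two lemmas are proved in Section 4. In both, the sequence is regular, $n\le N/2$, $\gamma_t=O(1)$ with $3/2<t\le2$, and the estimates are uniform in $|u|\le A\tau$. Put
$$P_k=\sum_{j=0}^k\frac{(iuQ)^j}{j!},\qquad \mu_1=\tau^{4-3t},\qquad \mu_2=\Delta\min\{1,\rho\},$$
$$\mu_3=\tau^{-2}+\min\{\Delta,\ N^{1/3}(\Delta\tau^{-1}+\tau^{-2})\}.$$

**Lemma 3.1.** *Let $k=1$, or let $k=2$ and $\Delta\le1$. Then*
$$|\mathbf Ee^{iuT}-\mathbf EP_ke^{iuL}|\le C\big(\mu_k+\tau^{-1}\delta_3^{1/2}\big)\min\{|u|,|u|^{-1/2}\}+C\tau^{-1-c}.$$

**Lemma 3.2.** *We have*
$$\mathbf Ee^{iuL}=e^{-u^2/2}\Big(1+\frac{(iu)^3(q-p)\alpha}{6\tau}\Big)+O(\tau^{-1-c}),$$
$$iu\,\mathbf EQe^{iuL}=e^{-u^2/2}\frac{(iu)^3\kappa}{2\tau}+O(\tau^{-1-c}),$$
$$|\mathbf E(Q^2-\Delta)e^{iuL}|\le C\mu_3e^{-cu^2}.$$

*Proof of Theorem 2.1.* By Hölder's inequality, $\alpha$ and $\kappa$ are bounded. By (3.3), $\Delta$ satisfies (2.4), and in particular $\Delta=o(\tau^{-2/3})$.

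We check that $\mu_2+\mu_3=o(\tau^{-1})$. If $N\ge\tau^{5/2}$, this holds because $\Delta=o(\tau^{-1})$. Otherwise $\Delta=o((\tau/N)^{2/3})$, and
$$\mu_2\le\frac{N\Delta^{3/2}}{\tau^2}=o(\tau^{-1}),\qquad \frac{N^{1/3}\Delta}{\tau}=o\big((N\tau)^{-1/3}\big)=o(\tau^{-1}),\qquad \frac{N^{1/3}}{\tau^2}\le\tau^{-7/6}.$$

Let $H=G+\frac\Delta2\Phi''$, and let $f_H$ be its Fourier–Stieltjes transform. Lemma 3.1 with $k=2$ and Lemma 3.2 give
$$\int_{|u|\le A\tau}|\mathbf Ee^{iuT}-f_H(u)|\,\frac{du}{|u|}=o(\tau^{-1}).$$
Here the lemmas are used for $|u|\ge\tau^{-2}$. For smaller $|u|$ the integrand is bounded, because $\mathbf E|T|=O(1)$. Esseen's smoothing inequality bounds $\|F_0-H\|$ by this integral plus $8\|H'\|/(A\tau)$. As $A$ is arbitrary,
$$\|F_0-G-\tfrac\Delta2\Phi''\|=o(\tau^{-1}).\tag{3.7}$$

By (3.1) and (3.2), $\sigma_T^2=1+\Delta+O(\tau^{-2})$. Thus, uniformly in $x$,
$$H(x\sigma_T)=G(x)+\tfrac\Delta2\big(x\Phi'(x)+\Phi''(x)\big)+O(\Delta^2+\tau^{-2}).$$
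The middle term vanishes, so $\|F-G\|=o(\tau^{-1})$. The assertions about $\check G$ and $\hat G$ now follow from Lemma 2.1. ∎

*Proof of sufficiency in Theorem 2.2.* Condition (2.5) forces $t>3/2$. By (1.3) and (3.3), $\delta_2\le CN^{4/t-2}\tau^{-2}$. Therefore
$$\tau\delta_2\le C(N^{8/t-4}/n_*)^{1/2},\qquad (N/\tau)^{2/3}\delta_2\le C(N^{3/t-1}/n_*)^{4/3},$$
and (2.5) implies (2.4). Parts (a) and (b) follow from Theorem 2.1 and Lemma 2.1.

In (c), if $n_*N^{4-8/t}\to\infty$, then (2.5) holds and $\Delta=o(\tau^{-1})$, so (3.7) gives the claim. If $t>5/3$, then $\mu_1=o(\tau^{-1})$, and $\mathbf E|T|=O(1)$ by (4.2) below. Repeat the smoothing argument with $k=1$ and $H=G$. ∎

**3.3.** *Proof of Lemma 2.1.* Here $n$ may exceed $N/2$. For a finite array $z$, let $|z|_r$ be the $r$-th root of the mean of the $r$-th powers of its absolute entries. For vectors of length at most $n+2$,
$$|z|_3\le Cn^{1/r-1/3}|z|_r,\qquad 1\le r\le3.\tag{3.8}$$
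Write $\xi_i=\xi(X_i)$ and $h_{ij}=h(X_i,X_j)$.

*First-order values.* Separating the contribution of $L$, we have
$$\tau V_i=\xi_i-\bar\xi_{n+1}+r_i,\qquad \tau\tilde V_i=\tfrac n{n+1}(\xi_i-\bar\xi_{n+2})+\tilde r_i,$$
where the bars denote sample means. Both $r_i$ and $\tilde r_i$ are averages of variables which are zero or distributed as $\tau D^1(Q+R)$. The following estimates therefore apply to both.

By (3.1), $|r|_2^2=O_P(\delta_2)$. Together with (2.1) and (3.4), this gives $\lambda:=\sqrt n/(\tau\hat\sigma_J)\to1$ in probability. Hence
$$\hat\xi=\xi'+\lambda r,\qquad\text{where } |\xi'-\xi|_3=o_P(1).$$
Let $\psi$ denote clipping at $\pm\tau^{2/3}$. Then $|\psi(\xi')-\xi|_3=o_P(1)$ by (2.1), and
$$|\psi(\hat\xi)-\psi(\xi')|_3^3\le2\tau^{2/3}\lambda^2|r|_2^2=o_P(1).$$

Without clipping we need $|r|_3=o_P(1)$. If $\delta_2=o(n^{-1/3})$, this follows from (3.8). Alternatively, treating $Q$ by (3.5) and $R$ by (3.1), we get
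$$|r|_3=O_P\big(n^{1/t-1/3}n_*^{1/t-1}+n^{1/6}n_*^{-1/2}\delta_3^{1/2}\big).$$
Both terms tend to zero under (2.6), since $(3-t)/(3t-3)\ge1/3$.

In each case, the vectors $z$ entering (1.2) satisfy $|z-\xi|_3=o_P(1)$. By (3.4) with exponent $s/3$, this proves the assertions about $\alpha$.

*Second-order values.* We claim that, for any random vector $z$ with $|z|_3=O_P(1)$ and mean entry $\bar z=o_P(1)$,
$$n^{-2}\sum_{i\ne j}(\hat h_{ij}-h_{ij})z_iz_j=o_P(1).\tag{3.9}$$
The array $W^\circ_{ij}=W_{ij}+(\tilde V_i+\tilde V_j)/n$ has zero row sums. It differs from $T_{(i,j)}$ by an array of the form $c_i+c_j$. Averaging over distinct $k,l\notin\{i,j\}$ therefore gives
$$\operatorname{ave}_{k,l}\big(T_{(i,j)}-T_{(i,l)}-T_{(k,j)}+T_{(k,l)}\big)=\Big(1+\frac2n+\frac2{n(n-1)}\Big)W^\circ_{ij}.$$
The difference on the left annihilates $L$. After multiplication by $\tau^3$, the contribution of $R$ has second moment at most $\delta_3$, by (3.1). The contribution of $Q$ is $h_{ij}-h_{il}-h_{kj}+h_{kl}$. By (3.4), the averages of its last three terms have $L^t$ norm $O(n^{1/t-1})$. Thus $|\lambda\tau^3W^\circ-h|_{3/2}=o_P(1)$.

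Now $\hat h_{ij}=\lambda\tau^3W^\circ_{ij}-q(\tilde\xi_i+\tilde\xi_j)$. By Hölder's inequality, the absolute value of the left side of (3.9) is at most
$$C|\lambda\tau^3W^\circ-h|_{3/2}|z|_3^2+C|\tilde\xi|_2|z|_2\big(|\bar z|+n^{-1/2}|z|_2\big)=o_P(1).$$
This proves (3.9).

If $|z-\xi|_3=o_P(1)$, Hölder's inequality also allows us to replace $z$ by $\xi$ in $n^{-2}\sum h_{ij}z_iz_j$. The kernel $h_{ij}\xi_i\xi_j$ is bounded in $L^{1+c}$, because $1/t+1/s<1$. For a bounded kernel, the average over pairs has variance $O(1/n)$, since disjoint pairs have covariance $O(1/N)$. Truncation therefore yields $n^{-2}\sum_{i\ne j}h_{ij}\xi_i\xi_j-\kappa=o_P(1)$. ∎

**3.4.** *Proof of necessity in Theorem 2.2.* It suffices to give counterexamples along subsequences, taking $Q=0$ elsewhere.

In each example $T=L+Q$, and $\xi$ vanishes on a set $\mathcal Z$ of $o(N)$ units. On the other units, $\xi$ runs through an arithmetic progression symmetric about zero. Thus $\xi$ is bounded and asymptotically uniform, and the sequence is regular. The kernel $g_2$ will be supported on $\mathcal Z\times\mathcal Z$. Hence $\alpha=\kappa=0$ and $G=\Phi$.

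*The first example.* Let $\mathcal Z$ consist of four groups of $k$ units, with sample counts $K_1,\dots,K_4$. Put
$$Q=b\big(2K_1K_3+2K_2K_4-(K_1+K_3)(K_2+K_4)\big).$$
Its kernel has zero row sums, and
$$\gamma_t\le C(k/N)^2(b\tau^3)^t.\tag{3.10}$$

First take $k=1$. Then $Q=0$ unless exactly two units of $\mathcal Z$ are sampled, an event of probability $\pi_2\sim6\omega^2$. Given this event, $Q$ is independent of $L$ and distributed as $bZ$, where $\mathbf P\{Z=2\}=1/3$ and $\mathbf P\{Z=-1\}=2/3$. Apply (3.7) to $L$, both unconditionally and given this event. The conditional sizes are $(N-4,n-2)$, which changes the scale by a factor $1+O(\tau^{-2})$. We obtain, uniformly in $x$,
$$F_0(x)=\Phi(x)+\pi_2\big(\mathbf E\Phi(x-bZ)-\Phi(x)\big)+o(\tau^{-1}).\tag{3.11}$$
Moreover,
$$\mathbf E\Phi(-bZ)-\tfrac12=\tfrac23\int_0^b\big(\Phi'(y)-\Phi'(2y)\big)\,dy\ge c\min\{1,b^3\}.\tag{3.12}$$
Write $d=N\tau^{-5/2}$, so that $\omega^2d^2=\tau^{-1}$.

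*Necessity of (2.5).* If (2.5) fails, then along a subsequence $\tau^2\le CN^{3/t-1}$ and $\tau^2\le CN^{8/t-4}$. These inequalities say that $d^{2/3}$ and $d$ are $O(N^{2/t}\tau^{-3})$. So $k=1$ and $b=\max\{d^{2/3},d\}$ give $\gamma_t=O(1)$.

If $d$ stays bounded, (3.11) and (3.12) yield $F(0)-\frac12\ge c\tau^{-1}$. If $d\to\infty$, then $\pi_2=o(\tau^{-1})$, whereas $\mathbf EQ^2=2\pi_2b^2\sim12/\tau$. In that case $F(1)-\Phi(1)\sim6\Phi'(1)/\tau$. Either way, $G$ fails.

The empirical expansions fail as well. With probability at least $1/8-o(1)$, the set $\mathcal Z$ is disjoint from $\{X_1,\dots,X_{n+2}\}$ or contained in $\{X_1,\dots,X_n\}$. In the first case, all jackknife values of $Q$ vanish. In the second, all $Q_{(i)}$ vanish, while $Q_{(i,j)}$ has zero row sums and vanishes unless $X_i,X_j\in\mathcal Z$. Since $\tilde\xi$ is constant on $\mathcal Z$, in both cases the estimators equal those computed from $L$ alone. By Lemma 2.1, $\hat G$ and $\check G$ are then within $o_P(\tau^{-1})$ of $\Phi$.

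*Necessity in (c).* Let $t\le5/3$ and $\tau^2\le CN^{8/t-4}$.

If $d\le1$, take $k=1$ and $b=d$, so that $\gamma_t=O(1)$. For $0<b\le1$ we have $\sup_x|\mathbf E\Phi(x-bZ)-\Phi(x)|\ge cb^2$. This follows from Taylor's formula at $x=1$ for small $b$, and from (3.12) otherwise. Hence $\|F_0-\Phi\|\ge c\tau^{-1}$.

If $d>1$, assume $n\le N/2$ and take $k=\lceil d\rceil$, $b=1$. By (3.10), $\gamma_t\le C\tau^{3t-5}\le C$. Since $kp\asymp\tau^{-1/2}$, three or more units of $\mathcal Z$ are sampled with probability $O(\tau^{-3/2})$. Apart from this, $Q\ne0$ only when exactly two are sampled, from different groups. That event has probability $\pi_2\asymp\tau^{-1}$. Given it, $Q$ is distributed as $Z$ and is independent of $L$, which is asymptotically standard normal. So (3.11) holds again, and $F_0(0)-\frac12\ge c\tau^{-1}$.

*Necessity of (2.6).* Suppose that (2.5) holds, so that $t>3/2$, but that $n_*\le Cn^{(3-t)/(3t-3)}$. Then $n_*=N-n=o(N)$.

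Let $k=\lfloor N/n_*\rfloor$. Let $e$ take the values $2,-1,-1$ on three units. Let $f$ equal $1$ on $k$ further units and $-1$ on another $k$. Both functions vanish elsewhere, and $\mathcal Z$ is the union of their supports. Put
$$h(x,y)=\tau^2N^{1/3}\big(e(x)f(y)+f(x)e(y)\big),$$
so that $Q=\tau^{-1}N^{1/3}\sum_ie(X_i)\sum_jf(X_j)$. Then $\gamma_t\le Cn_*^{t-1}N^{t/3-1}\le C$. By part (a), $\|F-\Phi\|=o(\tau^{-1})$.

Let $B$ be the event that exactly one unit of $\mathcal Z$ is unsampled, that it has $f=-1$, and that it is neither $X_{n+1}$ nor $X_{n+2}$. Since $kq\to1$, the Poisson limit of the hypergeometric law gives $\mathbf P(B)\to\exp(-2)$. On $B$, writing $e_i=e(X_i)$ and $f_i=f(X_i)$,
$$\tau Q_{(i)}=-N^{1/3}e_i,\qquad \tau Q_{(i,j)}=-N^{1/3}(e_i+e_j)(1-f_i-f_j).$$
In the notation of Subsection 3.3, this means $r_i=N^{1/3}e_i$ and $\tilde r_i=\frac{n-1}{n+1}N^{1/3}e_i$. Hence $\hat\alpha=6+o_P(1)$ on $B$.

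Next, $\sum\tilde\xi_i=0$, so (3.9) applies to $z=\tilde\xi\,\mathbb I_B$. On $B$ it gives
$$\hat\kappa=2n^{-2}\tau^2N^{1/3}\Big(\sum e_i\tilde\xi_i\Big)\Big(\sum f_i\tilde\xi_i\Big)+o_P(1).$$
The first sum is $O_P(N^{1/3})$. The second is $O_P(1)$, because $\tilde\xi$ is constant on the support of $f$ and $\sum f_i=1$. Thus $\hat\kappa=o_P(1)$ and $\hat G=\Phi+\tau^{-1}\Phi'''+o_P(\tau^{-1})$ on $B$, so $\hat G$ fails. ∎

*Proof of Remark 2.1.* Take $L$ as above with $\mathcal Z=\emptyset$, and put $T=L+\tau^{-1}\sin L$. As $|\mathbb D_j\sin L|\le C\tau^{-j}$, we have $\delta_3=O(1)$ and $\delta_2=O(\tau^{-2})$. The formula $g_1(x)=\frac{N-1}{N-n}\mathbf E(T\mid X_1=x)$ of [8] implies
$$g_1(x)-g_1(y)=\mathbf E(D^1T\mid X_1=x,\ X_{n+1}=y).$$
So the added term changes $\tau g_1$ by $O(\tau^{-1})$, uniformly. After rescaling, (2.1) and (2.2) persist, and $\gamma_2=O(1)$ by (3.3).

Before rescaling, $\mathbf ET=0$ and $\sigma_T=1+e^{-1/2}\tau^{-1}+o(\tau^{-1})$. Applying (3.7) to $L$ gives
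$$\tau\big(F(1)-\Phi(1)\big)\to(e^{-1/2}-\sin1)\Phi'(1)\ne0.$$
But $\Phi'''(1)=0$, so $G(1)=\hat G(1)=\check G(1)=\Phi(1)$. ∎

## 4. CHARACTERISTIC FUNCTIONS

**4.1.** Conditioning on all but a frequency-dependent number of observations is a standard device; see [19], [12], and [4]. We apply it to random exchanges between sampled and unsampled units. Conditionally, $Q$ is then a polynomial in independent signs, and all its moments are comparable, however heavy the tails of $g_2$.

Write $\mathbf E_*$ and $\|\cdot\|_*$ for the expectation and $L^2$ norm over independent uniform signs $\epsilon_1,\dots,\epsilon_m$. Bonami's inequality [10] bounds the $L^r$ norm, $r\ge2$, of a real polynomial $P$ of degree $d$ by $(r-1)^{d/2}\|P\|_*$. Consequently, on polynomials of bounded degree, any two $L^r$ norms with $1\le r<\infty$ are equivalent, uniformly in $m$.

**Lemma 4.1.** *Let $f=f_0+\sum\ell_j\epsilon_j+f''$ be real, where $f''$ is a multilinear quadratic form with $\|f''\|_*\le1$. For every polynomial $P$ of degree at most six,*
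$$|\mathbf E_*Pe^{if}|\le C\|P\|_*\big(e^{-\Lambda/4}+\|f''\|_*^{40}\big),\qquad \Lambda=\sum\sin^2\ell_j.$$

*Proof.* Replace $Pe^{if''}$ by $\tilde P=P\sum_{j<40}(if'')^j/j!$. By the inequalities of Hölder and Bonami, the error is at most $C\|P\|_*\|f''\|_*^{40}$, and $\|\tilde P\|_*\le C\|P\|_*$. The degree of $\tilde P$ is at most $84$. The part of degree at most $84$ of $\prod(\cos\ell_j+i\epsilon_j\sin\ell_j)$ has squared norm at most
$$2^{84}\prod\big(\cos^2\ell_j+\tfrac12\sin^2\ell_j\big)\le2^{84}e^{-\Lambda/2}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 3.1.* Let $m\le n$, and take the signs independent of $(X_1,\dots,X_N)$. Replace $X_j$ by $X_{n+j}$ whenever $\epsilon_j=-1$. The resulting sample is again simple random, and we evaluate $T,L,Q,R$ on it. Given the $X$'s, these are multilinear polynomials in the signs. Denote their coefficients of $\epsilon_j$ by $L_j,Q_j,R_j$. In particular,
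$$L_j=\frac{\xi(X_j)-\xi(X_{n+j})}{2\tau}.$$

*Moment bounds.* The quadratic part of $Q$ is $Q''=\sum_{j<l\le m}Q_{jl}\epsilon_j\epsilon_l$, where
$$4Q_{jl}=g_2(X_j,X_l)-g_2(X_{n+j},X_l)-g_2(X_j,X_{n+l})+g_2(X_{n+j},X_{n+l}).$$
Each pair of units occurs here at most once. Hence $S=\|Q''\|_*=(\sum Q_{jl}^2)^{1/2}$ satisfies
$$S\le\rho,\qquad \mathbf ES^2\le(m/N)^2\rho^2,\qquad \mathbf ES^t\le m^2\tau^{-3t}\gamma_t.\tag{4.1}$$

For the moment take $m=n$. The zero row sums of $g_2$ give
$$\mathbf E\Big(4\sum_{j<l}Q_{jl}\,\Big|\,X_1,\dots,X_n\Big)=\Big(1+\frac{2(n-1)}{N-n}+\frac{[n]_2}{[N-n]_2}\Big)\sum_{j<l\le n}g_2(X_j,X_l).$$
Also, $\sum Q_{jl}$ is distributed as $Q''$. By the inequalities of Jensen and Bonami, $\mathbf E|Q|^r\le C\mathbf ES^r$ for $1\le r\le3$. Therefore
$$\mathbf E|Q|^t\le C\mu_1,\qquad \mathbf EQ^2\le C\Delta,\qquad \mathbf E|Q|^3\le C\Delta\rho.\tag{4.2}$$
For any $m$, it follows that
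$$M_1=\|Q\|_*^t,\qquad M_2=\min\{\|Q\|_*^2,\|Q\|_*^3\}$$
satisfy $\mathbf EM_k\le C\mu_k$.

For $|u|\le K$, with $K$ fixed, the lemma follows from Taylor's formula, (4.2), and $\mathbf E|R|\le\tau^{-1}\delta_3^{1/2}$. From now on $K\le|u|\le A\tau$, where $K$ is a large constant. Put
$$y=u/\tau,\qquad m=\lceil\tau^2|u|^{-19/10}\rceil.$$
Then $c\tau^{1/10}\le m\le2\tau^2|u|^{-19/10}\le n$.

*The remainder.* Write $R=R'+R''$, where $R'$ is the part of degree at most one in the signs. The squared coefficients of the monomials containing $\epsilon_1\epsilon_2$ have expected sum $\mathbf E(\mathbb D_2R)^2/16$. Summing over pairs and using (3.1), we get $\mathbf E(R'')^2\le m^2\delta_3\tau^{-6}$. So removing $R''$ from $\mathbf Ee^{iuT}$ costs at most
$$2|u|^{-9/10}\tau^{-1}\delta_3^{1/2}.\tag{4.3}$$

*Three exceptional events.* Let $x,x'$ be independent uniform units. The variable
$$|y|^{-1}\big|\sin\big(y(\xi(x)-\xi(x'))/2\big)\big|$$
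has second moment at least $c$ by (3.6), and a bounded third moment by (2.1). Hence, for some $c_0>0$, it is at least $2c_0$ for at least $4c_0N^2$ ordered pairs. Call these pairs good.

Let $B_0$ be the event that fewer than $2c_0m$ of the pairs $(X_j,X_{n+j})$, $j\le m$, are good. Given any $2m+2$ or fewer other positions, a pair is good with probability at least $4c_0-(4m+4)/N$. This exceeds $3c_0$ if $K$ is large. Comparison with a binomial variable gives $\mathbf P(B_0)\le Ce^{-cm}$. The same bound holds given any two positions, since we may discard the pairs containing them.

Now $Q$ is a sum of fewer than $n^2$ kernel values, and $\gamma_k\le C\tau^2$. Consequently,
$$\mathbf E(1+|P_k|)\mathbb I_{B_0}\le C\tau^Ce^{-cm}\le C\tau^{-2}.\tag{4.4}$$

Let $B_1$ be the event that $\tau(|Q_j|+|R_j|)>c_0$ for more than $c_0m$ indices $j$. The coefficients $2Q_j$ and $2R_j$ are averages of variables distributed as $D^1Q$ and $D^1R$. By (3.1), (3.5), and Markov's inequality,
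$$\mathbf P(B_1)\le C(\tau^{2-2t}+\delta_3\tau^{-2})\le C\tau^{-1-c}.\tag{4.5}$$

Let $B_2=\{S>|u|^{-11/10}\}$. By (4.1), the moments $\mathbf ES^t$, $\mathbf ES^2$, $\mathbf ES^3$ are at most $C|u|^{-38/10}$ times $\mu_1$, $\Delta$, $\Delta\rho$, respectively. Thus
$$\mathbf P(B_2)\le C|u|^{-1/2}\mu_k.\tag{4.6}$$
All three events depend on the $X$'s only.

*Conditional estimates.* Let $0\le v,v'\le1$. Outside $B_0\cup B_1$, at least $c_0m$ indices satisfy
$$|\sin u(L_j+vQ_j+v'R_j)|\ge c_0|y|.$$
So for $f=u(L+vQ+v'R')$ we have $\Lambda\ge c_0^3|u|^{1/10}$. Outside $B_2$ we have $\|f''\|_*\le|u|^{-1/10}$. Outside all three events, Lemma 4.1 therefore gives
$$|\mathbf E_*Pe^{iu(L+vQ+v'R')}|\le C|u|^{-4}\|P\|_*,\qquad \deg P\le6.\tag{4.7}$$
For $v=v'=0$, this holds on the whole complement of $B_0$.

Put $Y=\mathbf E_*\big(e^{iu(L+Q+R')}-P_ke^{iuL}\big)$. Outside the three events, use (4.7) with $P=R'$ in the identity $e^{iuR'}-1=iu\int_0^1R'e^{iuv'R'}dv'$. Use it also with $P=Q^{k+1}$ and $P=Q^k$ in the two identities
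$$e^{iuQ}-P_k=\frac{(iuQ)^{k+1}}{k!}\int_0^1(1-v)^ke^{iuvQ}dv=\frac{(iuQ)^k}{(k-1)!}\int_0^1(1-v)^{k-1}(e^{iuvQ}-1)\,dv.$$
Since $\|Q^j\|_*\le C\|Q\|_*^j$, we obtain
$$|Y|\le C|u|^{-1}(\|R\|_*+M_k).$$
On $(B_1\cup B_2)\setminus B_0$, the case $v=v'=0$ of (4.7) gives
$$|Y|\le2+C|u|^{-2}\sum_{j=1}^k\|Q\|_*^j\le C+C|u|^{-2}M_k.$$
Taking expectations and using (4.3)–(4.6) proves the lemma. ∎

**4.2.** *Proof of Lemma 3.2.* We use the representation of Erdős and Rényi [11]. Let $\eta_x+p$, $x\in\mathcal X$, be independent Bernoulli variables with mean $p$, and write $\mathbf E_0$ for their expectation. Given $\sum\eta_x=0$, they are the inclusion indicators of a simple random sample. Since the kernels are centered,
$$L=\tau^{-1}\sum_x\xi(x)\eta_x,\qquad Q=\sum_{x<y}a_{xy}\eta_x\eta_y.$$
Put $w_x=(u\xi(x)+v)/\tau$ and $\mathcal E=\exp(i\sum w_x\eta_x)$. For any polynomial $P$ in the $\eta_x$, Fourier inversion gives
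$$\mathbf EPe^{iuL}=J^{-1}\int_{-\pi\tau}^{\pi\tau}\mathbf E_0P\mathcal E\,dv,\tag{4.8}$$
where $J$ is the value of the integral for $P=1$ and $u=0$.

Write
$$r=1+|u|+|v|,\qquad z_x=\min\{1,(1+|\xi(x)|)/\tau\},$$
$$\chi_x=\mathbf E_0e^{iw_x\eta_x},\qquad \chi_x'=\mathbf E_0\eta_xe^{iw_x\eta_x}=\omega(e^{iqw_x}-e^{-ipw_x}).$$
Then $|\chi_x|\le\exp(-\omega(1-\cos w_x))$ and $|\chi'_x|\le2\omega rz_x$. By (3.6), for every set $I$ of at most four units,
$$\Big|\mathbf E_0\,\mathcal E\prod_{x\in I}\eta_x\Big|\le Ce^{-cr^2}\prod_{x\in I}\omega z_x.\tag{4.9}$$
Hölder's inequality with exponents $3/2$ and $3$ gives
$$\omega^2\sum_{x,y}|a_{xy}|z_xz_y\le\frac1{\tau N^2}\sum_{x\ne y}|h(x,y)|(1+|\xi(x)|)(1+|\xi(y)|)\le\frac C\tau.\tag{4.10}$$
For the first two assertions, we may therefore restrict attention to $r\le\log\tau$.

*The first assertion.* In this region,
$$\chi_x=1-\tfrac12\omega w_x^2+\tfrac16\omega(q-p)(iw_x)^3+O(\omega|w_x|^s),$$
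and
$$\sum(\omega w_x^2)^{s/2}\le\sum\omega|w_x|^s\le Cr^s\tau^{2-s}=O(\tau^{-1-c}).$$
As $|\chi_x-1|\le\omega w_x^2/2$ and $s\le4$, we also have $\sum|\chi_x-1|^2=O(\tau^{-1-c})$. Taking logarithms yields
$$\mathbf E_0\mathcal E=e^{-(u^2+v^2)/2}\Big(1+\frac{i^3(q-p)}{6\tau}(\alpha u^3+3u^2v+v^3)\Big)+O(\tau^{-1-c}).\tag{4.11}$$
The terms odd in $v$ integrate to zero. Hence $J=\sqrt{2\pi}+O(\tau^{-1-c})$, and the first assertion follows.

*The second assertion.* By Hölder's inequality and (2.1), the pairs containing a unit with $|\xi|>\sqrt\tau$ contribute $O(\tau^{-1-c})$ to the middle expression in (4.10). For the other units, $\chi'_x/\chi_x=i\omega w_x(1+O(\tau^{-1/3}))$. Thus
$$\mathbf E_0Q\mathcal E=-\omega^2\sum_{x<y}a_{xy}w_xw_y\ \mathbf E_0\mathcal E+O(\tau^{-1-c}).$$
The zero row sums give $\omega^2\sum_{x<y}a_{xy}w_xw_y=(1-N^{-1})u^2\kappa/(2\tau)$. It remains to insert (4.11) and integrate in $v$.

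*The third assertion.* Expand $Q^2$ according to whether the two pairs coincide, share one unit, or are disjoint. Substitute $\eta_x^2=\omega+(q-p)\eta_x$. The constant term is $\Delta$. By (4.9) and (4.10),
$$|\mathbf E_0(Q^2-\Delta)\mathcal E|\le Ce^{-cr^2}(S_1+S_2+\tau^{-2}),$$
where
$$S_1=\omega^2\sum_{x,y}a_{xy}^2z_x,\qquad S_2=\omega\sum_x\Big(\omega\sum_y|a_{xy}|z_y\Big)^2.$$
Since $\max|\xi|\le CN^{1/3}$, we have $S_1\le C\Delta\min\{1,N^{1/3}/\tau\}$. Since $\omega\sum z_y^2\le4$, the Cauchy–Schwarz inequality gives $S_2\le C\Delta$.

Finally, the function $\bar h(x)=N^{-1}\sum_{y\ne x}|h(x,y)|(1+|\xi(y)|)$ satisfies $\mathbf E\bar h^{3/2}(X_1)\le C$, by Hölder's inequality. Therefore
$$S_2\le\tau^{-2}\mathbf E\bar h^2(X_1)\le\tau^{-2}N^{1/3}\big(\mathbf E\bar h^{3/2}(X_1)\big)^{4/3}\le CN^{1/3}\tau^{-2}.$$
So $S_1+S_2+\tau^{-2}\le C\mu_3$, and (4.8) completes the proof. ∎
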